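# Dominance Testing in Acyclic Binary CP-nets: Complexity as a Function of Path Count and Table Type

Claude

*Autonomous unpublished manuscript*

## Abstract

Dominance testing in binary-valued acyclic CP-nets is known to be NP-complete when any two variables are joined by polynomially many directed paths. We determine its complexity for every path bound $\delta(n)\ge n$ that meets mild regularity conditions. The problem is complete for nondeterministic computation in simultaneous time $\delta(n^{O(1)})$ and polynomial space. Hardness holds for networks of bounded bandwidth in which every table is a constant, a copy of one parent, or the AND or OR of two parents. With no bound on paths, dominance in these monotone acyclic networks is therefore PSPACE-complete, and shortest flipping sequences can have length $2^{\Omega(n)}$. In contrast, parity tables admit a linear-time algorithm on all acyclic graphs. Together these results classify, for each such $\delta$, every table language that is monotone or closed under renaming values.

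## 1. Introduction

A compact description of preferences is of limited use unless we can tell which of two outcomes it favors. In the CP-nets of Boutilier, Brafman, Domshlak, Hoos, and Poole (2004), this question is called a *dominance query*. It asks whether one outcome can be turned into the other by a sequence of improvements to single variables.

Boutilier et al. related the cost of such queries in binary-valued acyclic networks to the shape of the graph. They gave polynomial algorithms for trees and for polytrees of bounded in-degree. They proved NP-completeness when the number of directed paths between any two variables is at most one, or is polynomially bounded. They left open what happens when there are more paths.

In this paper we show that the number of paths behaves like a time bound: a network with $\delta$ paths can simulate $\delta^{\Omega(1)}$ steps of a nondeterministic machine, apart from factors polynomial in the machine's space. For binary-valued acyclic networks with fully specified tables, we prove the following.

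- For every *admissible* path bound $\delta$ (Definition 1), dominance is complete for nondeterministic time $\delta(n^{O(1)})$ with polynomial space. This holds even with monotone tables, at most two parents per variable, and bounded bandwidth. The two ends of the scale are NP and PSPACE.
- If every table is a parity function, dominance is decidable in linear time, whatever the number of paths.
- Among table languages closed under renaming values, parity is the only exception: every other such language has the full complexity above. Among monotone languages there is one intermediate case. Disjunctions alone, or conjunctions alone, give NP-completeness at every path bound.
- With at most one path between any two variables, dominance is NP-complete already with two parents. The earlier proofs used six parents (Boutilier et al., 2004) and three (Lukasiewicz & Malizia, 2019).

The main obstacle is that a variable is never obliged to flip. If a large table is broken into two-parent tables, the intermediate variables may keep outdated values, and in an acyclic network nothing upstream can wait for them to catch up. We overcome this with a pair of chains. The first checks an arbitrarily long list of events, and the second checks that the first has been reset. Constantly many observations suffice to supervise both, so the construction can be applied to itself.

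Section 2 gives the definitions and Section 3 treats parity tables. Section 4 develops the simulation, and Section 5 derives the complexity results. Section 6 discusses related work and open questions.

## 2. Model Definition

### 2.1 CP-nets and Flipping Sequences

Throughout, a *CP-net* is a directed acyclic graph on $n$ variables with values in $\{0,1\}$. Each variable $X$ has a *table* $f_X$, an explicitly listed Boolean function of its parents $Pa(X)$, which gives the preferred value of $X$. An *outcome* $o$ assigns a value $o[X]$ to every variable. The variable $X$ is *stable* at $o$ if it has its preferred value. An *improving flip* changes the value of one unstable variable, which then *rises* to 1 or *falls* to 0.

We use three results of Boutilier et al. (2004).

- **(B1)** For $o\ne o'$, we have $N\models o\succ o'$ if and only if a sequence of improving flips leads from $o'$ to $o$ (their Theorems 7 and 8).
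- **(B2)** Visiting the variables in topological order, and flipping each one that is unstable, leads from any outcome to the unique optimal outcome (their Lemma 3 and its proof).
- **(B3)** If any two variables are joined by at most $d$ directed paths, a shortest flipping sequence between two outcomes, when one exists, has at most $dn^2+n$ flips (the proof of their Theorem 16).

We call $o'$ the *start* and $o$ the *target*, and assume that they differ. A *run* is a sequence of outcomes, each obtained from the preceding one by at most one improving flip. Its indices are *times*. We write $\mathsf{Flip}(X)$ for the number of flips of $X$ in the run.

**Lemma 1** *Let $e_X=1$ if $X$ is unstable at the start of a run, and $e_X=0$ otherwise. Then*
$$\mathsf{Flip}(X)\le e_X+\sum_{Y\in Pa(X)}\mathsf{Flip}(Y).$$

**Proof:** Each flip of $X$ makes $X$ stable, and only a flip of a parent can make it unstable again. □

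### 2.2 Paths and Bandwidth

A network is *max-$d$-connected* if any two variables are joined by at most $d$ directed paths. It is *directed-path singly connected* if this holds with $d=1$. We write $\pi(N)$ for the largest number of directed paths, including the trivial one, that end at a single variable. Thus $N$ is max-$\pi(N)$-connected.

A network has *bandwidth* at most $b$ if its variables can be numbered $1,\dots,n$ so that the ends of each edge differ by at most $b$. Bounded bandwidth implies bounded degree and bounded treewidth.

**Definition 1** A function $\delta$ on the positive integers, with positive integer values, is *admissible* if it is nondecreasing, is computable in time polynomial in $n$, and satisfies
$$n\le\delta(n)\qquad\text{and}\qquad\delta(n)^2\le\delta(n^c)$$
for some integer $c$ and all large $n$. A decision problem belongs to $\mathcal C_\delta$ if, for some $k$, it is accepted by a nondeterministic Turing machine all of whose computations, on inputs of large length $n$, use at most $n^k$ cells and halt within $\delta(n^k)$ steps.

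Iterating the second inequality shows that for all $j,k$ there is a $k'$ with
$$\bigl(n\,\delta(n^k)\bigr)^j\le\delta(n^{k'})\quad\text{for all large }n.\tag{1}$$

**Example 1** For $\delta(n)=n$ we have $\mathcal C_\delta=\mathrm{NP}$. For $\delta(n)=2^{\lceil\log_2 n\rceil^r}$, with a fixed integer $r\ge2$, the class is nondeterministic time $2^{O(\log^r n)}$ with polynomial space. For $\delta(n)=2^n$ it is PSPACE, by Savitch's (1970) theorem. Every acyclic network is max-$2^n$-connected. □

### 2.3 Table Languages

A *language* $F$ is a set of Boolean functions. An *$F$-net* is a CP-net in which every variable with parents has its table in $F$. Roots may prefer either value. The language is *closed under renaming* if it is closed under negating an argument and under negating the output. This is the natural condition when the labels 0 and 1 carry no meaning of their own. It is *monotone* if all its members are nondecreasing in each argument.

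A *parity function* is the sum modulo 2 of a constant and some of its arguments. A *disjunction* is a constant or the OR of some of its arguments, and *conjunctions* are defined dually. An *AND/OR net* is a CP-net in which every table is a constant, a copy of a single parent, or the AND or OR of two parents. We write, for instance, $Z\leftarrow X\wedge Y$ to specify such a table. The *dual* of a construction exchanges 0 with 1 and AND with OR.

## 3. Parity Tables Are Easy

A preference that depends on whether two other attributes match is a parity table. So is every table with at most one parent. For these tables, the inequalities of Lemma 1 are the only obstruction to dominance.

Delete every edge from a parent on which the child's table does not depend, and number the variables $X_1,\dots,X_n$ topologically. Put $e_i=e_{X_i}$ and $d_i=o[X_i]\oplus o'[X_i]$.

**Lemma 2** *If all tables are parity functions, there is a run from $o'$ to $o$ if and only if there are nonnegative integers $k_1,\dots,k_n$ such that, for all $i$,*
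$$k_i\equiv d_i\pmod 2,\qquad k_i\le e_i+\sum_{X_j\in Pa(X_i)}k_j.\tag{2}$$

**Proof:** Necessity follows from Lemma 1. For sufficiency, call $X_i$ *unfinished* while it has flipped fewer than $k_i$ times. Repeatedly flip the unstable unfinished variable of largest index, until there is none.

Suppose that some variable is unfinished at the end, and let $X_i$ be the first. Each parent $X_j$ has flipped $k_j$ times. Just before each of these flips $X_i$ was stable, since otherwise $X_j$ would not have been chosen. Its table is a parity function, so each of these flips made it unstable. As $X_i$ is stable at the end, it has flipped exactly $e_i+\sum_{X_j\in Pa(X_i)}k_j\ge k_i$ times, a contradiction. Hence every $X_i$ flips $k_i$ times, and the run ends at $o$. □

**Theorem 3** *Dominance in binary-valued acyclic CP-nets with parity tables can be decided with a linear number of operations on $O(\log n)$-bit words. Every positive instance has a flipping sequence with at most $n(n+1)/2$ flips.*

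**Proof:** For $i=1,\dots,n$, let $M_i$ be the largest integer congruent to $d_i$ modulo 2 that does not exceed
$$u_i=\min\Bigl\{n-i+1,\ e_i+\sum_{X_j\in Pa(X_i)}M_j\Bigr\}.$$
Answer no as soon as some $M_i$ is negative, and answer yes otherwise. In the second case the $M_i$ solve (2), and their sum is at most $n(n+1)/2$.

Conversely, let $(k_i)$ solve (2). We show by induction that $M_i\ge\min\{k_i,n-i\}\ge0$. If $M_j\ge k_j$ for every parent $X_j$ of $X_i$, the second term in $u_i$ is at least $k_i$. Otherwise some parent has $M_j\ge n-j\ge n-i+1$. In both cases $u_i\ge\min\{k_i,n-i+1\}$. If $k_i\le n-i+1$, then $M_i\ge k_i$, because $k_i$ has the required parity. If not, $M_i\ge u_i-1=n-i$. □

## 4. Flipping Sequences as Tests

We now introduce an intermediate problem, in which a run must display a given list of events $2^m$ times. We reduce it to dominance by halving the number of repetitions $m$ times, and then show that it can express long computations.

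### 4.1 Some General Properties

A *circuit* is an AND/OR net that may also contain *clocks*. A clock has no parents and no table, and a run may flip it at any step. The other variables are *gates*.

An *observation* is a pair $(X,c)$ of a variable and a value, and a *script* is a nonempty word of observations. A run *exhibits* $(X_1,c_1)\cdots(X_\ell,c_\ell)$ if there are times $t_1\le\dots\le t_\ell$ such that $X_j=c_j$ at time $t_j$. We abbreviate $(X,0)(X,1)$ to $X{\uparrow}$, and $(X,1)(X,0)$ to $X{\downarrow}$.

**Definition 2** A *test* $(K,o,W,m)$ consists of a circuit $K$, a start $o$, a script $W$, and an integer $m\ge0$. The observations of each clock $X$ in $W$ must consist of one pair $X{\uparrow}$ and one pair $X{\downarrow}$, with the pair that leaves $o[X]$ coming first. A run from $o$ *passes* the test if it exhibits $W^{2^m}$ and flips each clock at most $2^{m+1}$ times.

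When discussing a passing run we fix times for all its observations. Each clock has $2^{m+1}$ pairs, and each pair needs a separate flip. Consequently, **a clock flips exactly once within each of its pairs, and at no other step.**

We also use the following *persistence* property. A stable gate keeps its value for as long as its preferred value is unchanged. In particular, a copy or AND gate at 0 stays there while one of its parents stays at 0. The dual holds for OR gates.

An *AND-chain* with *head* $Z_0$ and *side inputs* $P_1,\dots,P_L$ consists of *links* $Z_i\leftarrow Z_{i-1}\wedge P_i$ for $1\le i\le L$. An *OR-chain* is its dual. A *copy chain* has links $Z_i\leftarrow Z_{i-1}$. We denote the last link by $Z_*$.

**Lemma 4** *The following statements and their duals hold in every run.*

*(a) Suppose that all links of an AND-chain are 0 at time $\tau$, and $Z_*=1$ at a later time $\tau'$. Then there are times $\tau<\tau_1<\dots<\tau_L\le\tau'$ such that $Z_{i-1}=Z_i=P_i=1$ at $\tau_i$.*

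*(b) Suppose that all links of a chain are 0 at time $\tau$. Suppose also that, throughout $[\tau,\tau']$, the head does not fall and each link prefers the value of its predecessor. Then no link falls in this interval, and whenever $Z_*=1$ in it, all links are 1.*

**Proof:** (a) Let $\tau_i$ be the first time after $\tau$ at which $Z_i=1$. This exists for $i=L$. The rise of $Z_i$ requires $Z_{i-1}=P_i=1$ at time $\tau_i-1$, and leaves both values unchanged. So, for $i>1$, the time $\tau_{i-1}$ exists and precedes $\tau_i$.

(b) At time $\tau$, the indices $i\ge0$ with $Z_i=1$ form a possibly empty initial segment. The only possible flip in the chain or its head extends this segment by one. □

### 4.2 Monitors

A monitor verifies one occurrence of a script $W=(X_1,c_1)\cdots(X_\ell,c_\ell)$ in a circuit $K$. An AND-chain can check only ones, and an OR-chain only zeros, so we use two copy chains to keep them in step.

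The *monitor for $W$* has two heads $A^0,A^1$ and four chains. Here and below, a superscript gives the *rest value* of a variable, which is its value at the start.

- $S^0$ and $S^1$ are copy chains of length $\ell$, with heads $A^0$ and $A^1$ respectively.
- $Q^0$ is an AND-chain with head $A^0$. For $j=1,\dots,\ell$ in turn, its side inputs are $S^0_j$, then $X_j$ if $c_j=1$, then $S^1_j$.
- $Q^1$ is an OR-chain with head $A^1$. For $j=1,\dots,\ell$ in turn, its side inputs are $S^0_j$, then $S^1_j$, then $X_j$ if $c_j=0$.

**Lemma 5** *(a) Suppose that all four chains are at rest at time $\sigma$. Suppose that in $[\sigma,\sigma']$ the head $A^0$ does not fall, the head $A^1$ does not rise, and each of $Q^0_*=1$ and $Q^1_*=0$ holds at some time. Then the run exhibits $W$ within $[\sigma,\sigma']$. Moreover, at $\sigma'$ all links of $S^0$ are 1 and all links of $S^1$ are 0.*

*(b) Suppose that the chains are at rest, $A^0=1$, and $A^1=0$. Into any run of $K$ exhibiting $W$ we can insert flips that change every link of the monitor exactly once.*

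**Proof:** (a) By Lemma 4(a), the side inputs of $Q^0$ are 1 at increasing times in the interval, and those of $Q^1$ are 0 at increasing times. Let $b_j$ and $b'_j$ be the times at which $Q^0$ reads $S^0_j=1$ and $S^1_j=1$. Let $a_j$ and $a'_j$ be the times at which $Q^1$ reads $S^0_j=0$ and $S^1_j=0$.

By Lemma 4(b), $S^0_j$ does not fall and $S^1_j$ does not rise in the interval. This proves the last assertion, and gives
$$a_j<b_j<b'_j<a'_j<a_{j+1},$$
where $a_{\ell+1}=\sigma'+1$. The value $X_j=c_j$ is read between $b_j$ and $b'_j$ if $c_j=1$, and between $a'_j$ and $a_{j+1}$ if $c_j=0$. These readings therefore occur in the order of $W$.

(b) At the time of the $j$th observation, insert the following flips. Lower the link of $Q^1$ that reads $S^0_j$. Raise $S^0_j$, and then the two or three links of $Q^0$ belonging to $j$. Lower $S^1_j$, and then the remaining links of $Q^1$ belonging to $j$. All these flips are improving, and no link is a parent of a variable of $K$. □

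### 4.3 Halving the Number of Repetitions

Lemma 5 says nothing about a monitor that starts with outdated values. To use a monitor repeatedly, we must force all its links back to rest without observing them one by one.

**Lemma 6** *From a test $T=(K,o,W,m)$ with $m\ge1$, we can construct in polynomial time a test $T'=(K',o',W',m-1)$ such that:*

1. *$|W'|=24$, the circuit $K'$ has $O(|W|)$ new variables, and $\pi(K')=O(|W|^3\pi(K))$;*
2. *every run passing $T'$, restricted to the variables of $K$, passes $T$;*
3. *if $T$ can be passed, so can $T'$.*

**Proof:** The clocks of $K'$ are four new variables $A^0,A^1,B^0,B^1$. Attach to $K$ the monitor for $WW$, with heads $A^0,A^1$. Add two *audit chains*:

- an OR-chain $R^1$ with head $B^1$, whose side inputs are the links of $Q^0$ in order;
- an AND-chain $R^0$ with head $B^0$, whose side inputs are the links of $Q^1$ in order.

The old clocks become gates. Add a copy chain with head $B^0$ and one link $E_X$ for each old clock $X$ with $o[X]=0$. For each such $X$, add three gates and give $X$ a table, as follows:
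$$H_X\leftarrow E_X,\qquad J_X\leftarrow H_X,\qquad G_X\leftarrow E_X\vee J_X,\qquad X\leftarrow G_X.$$
We call this the *doubler* of $X$. All its variables start at 0. Old clocks with $o[X]=1$ receive dual doublers, fed from $B^1$. The variables of $K$ start as in $o$. The new script is the concatenation of four lines:
$$\begin{aligned}
W'={}&B^1{\downarrow}\ \ (R^1_*,0)\ \ B^1{\uparrow}\ \ (R^1_*,1)\\
&B^0{\uparrow}\ \ (R^0_*,1)\ \ B^0{\downarrow}\ \ (R^0_*,0)\\
&A^0{\uparrow}\ \ A^1{\downarrow}\ \ (Q^0_*,1)\ \ (Q^1_*,0)\\
&A^0{\downarrow}\ \ A^1{\uparrow}\ \ (S^0_*,0)\ \ (S^1_*,1).
\end{aligned}$$

*Claim 1.* The circuit is acyclic: list the new clocks, the doublers, $K$, the monitor, and the audit chains, in that order. There are at most $|W|$ old clocks, so there are $O(|W|)$ new variables. Now $O(|W|)$ paths end at each old clock, and hence $O(|W|\pi(K))$ paths end at each variable of $K$. This bound also covers $S^0$ and $S^1$. Passing to $Q^0,Q^1$, and then to $R^0,R^1$, multiplies it by $O(|W|)$ each time.

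*Claim 2.* Consider a run passing $T'$. Each new clock flips at most $2^m$ times, and every variable of a doubler is stable at the start. By Lemma 1, each of $E_X,H_X,J_X$ flips at most $2^m$ times. Therefore $G_X$ and $X$ flip at most $2^{m+1}$ times, as required.

Divide the run into *rounds*, each ending at the last observation of a copy of $W'$. We show by induction that $R^0,R^1,S^0,S^1$ are at rest at the beginning of each round, and that each round exhibits $WW$. The first assertion holds at time 0. Consider a round that begins at time $\rho$ with these chains at rest, and let $\sigma$ be the time of the first observation in its third line. Throughout $[\rho,\sigma]$ we have $A^0=0$ and $A^1=1$.

(i) *The monitor is at rest at $\sigma$.* All links of $R^1$ are 1 at $\rho$, and the first line observes $R^1_*=0$. The dual of Lemma 4(a) gives times $\tau_1<\dots<\tau_L$, no later than this observation, such that $R^1_i=Q^0_i=0$ at $\tau_i$. It also gives $B^1=0$ at $\tau_1$. Since $A^0$ stays at 0, induction on $i$ and persistence yield
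$$Q^0_i=0\quad\text{throughout }[\tau_i,\sigma].\tag{3}$$
Dually, the second line shows that all links of $Q^1$ are 1 at $\sigma$. The chains $S^0,S^1$ are still at rest by persistence.

(ii) *The audit chains return to rest.* Let $t$ be the time of the first observation of the pair $B^1{\uparrow}$. The clock $B^1$ is 0 throughout $[\tau_1,t]$. By (3) and induction on $i$, the link $R^1_i$ and both its parents are 0 throughout $[\tau_i,t]$. Thus all links of $R^1$ are 0 at $t$.

During $[t,\sigma]$ all side inputs of $R^1$ are 0, so each link prefers the value of its predecessor. The head does not fall in this interval. By Lemma 4(b), all links are 1 when $(R^1_*,1)$ is observed. They remain 1 until the end of the round, because $B^1$ does. The argument for $R^0$ is dual.

(iii) *The round exhibits $WW$.* Let $\sigma'$ be the time of the last observation in the third line. By (i), Lemma 5(a) applies to $[\sigma,\sigma']$.

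(iv) *The copy chains return to rest.* Lemma 5(a) also shows that all links of $S^0$ are 1 at $\sigma'$. They remain 1 up to the first observation of $A^0{\downarrow}$. From then until the end of the round, $A^0$ does not rise. By the dual of Lemma 4(b), all links of $S^0$ are 0 from the observation $(S^0_*,0)$ to the end of the round. The argument for $S^1$ is dual.

This completes the induction. The $2^{m-1}$ rounds together exhibit $W^{2^m}$.

*Claim 3.* Cut a run passing $T$ at the last observation of every second copy of $W$, and discard what follows the final cut. Each of the $2^{m-1}$ pieces exhibits $WW$ and flips every old clock exactly four times. We turn each piece into a round that begins and ends with all new variables at rest.

First perform the two audits. For the second line of $W'$, raise $B^0$, the links of $R^0$, and the links $E_X$ fed by $B^0$. The flips in $R^0$ are improving because all links of $Q^1$ are 1. Raise the corresponding gates $H_X$ and $G_X$. Then lower $B^0$, the links of $R^0$, and the links $E_X$. The first line is performed dually, before the second. A doubler with rest value 0 is now in the state
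$$(E_X,H_X,J_X,G_X,X)=(0,1,0,1,0).$$

Next raise $A^0$, lower $A^1$, and replay the piece, inserting the flips of Lemma 5(b). The four flips of an old clock $X$ with $o[X]=0$ are carried out, whenever they are due, as follows:

1. raise $X$;
2. lower $G_X$, then $X$;
3. raise $J_X$, then $G_X$, then $X$;
4. lower $H_X$, then $J_X$, then $G_X$, then $X$.

These flips are improving and leave the doubler at rest. The other doublers work dually.

Finally lower $A^0$, raise $A^1$, and return each chain of the monitor to rest, working outward from its head. The round exhibits $W'$ and flips each new clock twice. □

A test with a single repetition is essentially a dominance query.

**Lemma 7** *From a test $T=(K,o,W,0)$ we can construct in polynomial time a dominance query on an AND/OR net $N$, with $O(|W|)$ new variables and $\pi(N)=O(|W|^2\pi(K))$, that holds if and only if $T$ can be passed. Every run from its start to its target restricts to a run passing $T$.*

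**Proof:** Make each clock $X$ a copy of a new root that starts at $1-o[X]$ and prefers $o[X]$. Call the resulting CP-net $N_0$. Attach the monitor for $W$, taking each head $A^c$ to be a root that starts at $c$ and prefers $1-c$. The start extends $o$, with the monitor at rest. The target gives $N_0$ its optimal outcome, and gives every head and link of the monitor the opposite of its rest value. The size and path bounds follow as in Lemma 6.

In a run from the start to the target, each old clock flips at most twice by Lemma 1, and $W$ is exhibited by Lemma 5(a). Conversely, given a passing run, flip both heads and replay the run using Lemma 5(b). Flip the root above each old clock just before that clock's second flip. Then apply (B2) to $N_0$, leaving the monitor untouched. □

### 4.4 Computations as Tests

Let $\varphi(\mathbf x,\mathbf y)$ be a CNF formula with nonempty clauses over the bits $x_1,\dots,x_p,y_1,\dots,y_p$. A *$\varphi$-path of length $r$* is a sequence $\alpha_0,\dots,\alpha_r\in\{0,1\}^p$ such that $\varphi(\alpha_i,\alpha_{i+1})$ holds for all $i<r$.

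**Lemma 8** *Given $\varphi$, $\alpha\in\{0,1\}^p$, and $m$, we can construct in polynomial time a test $(K,o,W,m)$ that can be passed if and only if there is a $\varphi$-path of length $2^{m+1}$ from $\alpha$.*

**Proof:** A *1-probe* of variables $Y_1,\dots,Y_k$ consists of a new clock $D$ and gates
$$U_j\leftarrow Y_j\wedge D,\qquad V_1\leftarrow U_1,\qquad V_j\leftarrow V_{j-1}\vee U_j\quad(j>1),$$
all starting at 0. Its script is
$$(U_1,0)\cdots(U_k,0)\,(V_1,0)\cdots(V_k,0)\ D{\uparrow}\ (V_k,1)\ D{\downarrow}.$$
Consider an occurrence of this script in a passing run. The clock $D$ is 0 from the beginning of the occurrence to the first observation of $D{\uparrow}$. By persistence, all gates of the probe are 0 at the latter time. For $V_k$ to become 1, some $U_j$ must then rise. Hence *some $Y_j$ is 1 at a time within the occurrence.*

Conversely, if $Y_j=1$ and the probe is at rest, we can raise $D,U_j,V_j,\dots,V_k$ and then lower them in the same order. This exhibits the script and returns the probe to rest. A *0-probe* is the dual construction.

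For each of the $2p$ bits $v$, take a clock $C_v$ starting at 0, and two copies $[v]$ and $[\neg v]$ of $C_v$, called *rails*. The rails of those literals over $\mathbf x$ that are true in $\alpha$ start at 1. All other rails start at 0.

Let $\mathrm{Load}(v)$ be $C_v{\uparrow}\,C_v{\downarrow}$ followed by the script of a 0-probe of $[v],[\neg v]$. For a CNF formula $\psi$, let $\mathrm{Check}(\psi)$ be the concatenation, over its clauses, of the scripts of 1-probes of the rails of each clause. Using separate variables for every probe, put
$$W=\mathrm{Load}(y_1)\cdots\mathrm{Load}(y_p)\ \mathrm{Check}(\varphi(\mathbf x,\mathbf y))\ \mathrm{Load}(x_1)\cdots\mathrm{Load}(x_p)\ \mathrm{Check}(\varphi(\mathbf y,\mathbf x)).$$

Consider a passing run. The rails of $v$ cannot rise between $C_v{\downarrow}$ and the next load of $v$. So the 0-probe ensures that at least one of them is 0 when a load ends. Give $v$ the value that $[v]$ has at that time. Until the next load of $v$, a literal over $v$ whose rail is 1 is true under this value. The same holds for $\mathbf x=\alpha$ before the first load of $\mathbf x$. Every 1-probe therefore finds a true literal in its clause. It follows that $\alpha$ and the values loaded alternately into $\mathbf y$ and $\mathbf x$ form a $\varphi$-path of length $2^{m+1}$.

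Conversely, given such a path, load its successive members into $\mathbf y$ and $\mathbf x$. To load a bit $v$, raise $C_v$, bring both rails to 1, lower $C_v$, and lower the rail of the false literal. Every probe can then be performed, and each clock flips twice per copy of $W$. □

## 5. Complexity of Dominance Queries

### 5.1 The Dependence on the Number of Paths

The *index* of $x_i$ and of $y_i$ is $i$. Call $\varphi$ *$\kappa$-local* if every clause has at most $\kappa$ literals, whose indices differ by at most $\kappa$, and every $i\in\{1,\dots,p\}$ is the least index of between 1 and $\kappa$ clauses.

**Lemma 9** *Fix $\kappa$. Given a $\kappa$-local formula $\varphi$, a vector $\alpha$, and $m\ge1$, we can construct in time polynomial in $p+m$ a dominance query that holds if and only if there is a $\varphi$-path of length $2^{m+1}$ from $\alpha$. Its network $N$ is an AND/OR net with $O(p+m)$ variables, bandwidth $O(1)$, and $\pi(N)\le p^3\,2^{O(m)}$. Every flipping sequence from its start to its target has at least $2^{m+1}$ flips.*

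**Proof:** Apply Lemma 8, then Lemma 6 a total of $m$ times, and then Lemma 7. The first circuit has $O(p)$ variables and a script of length $O(p)$. Its depth and in-degree are bounded, so $\pi=O(1)$. The first halving adds $O(p)$ variables and multiplies $\pi$ by $O(p^3)$. Each later step starts from a script of length 24, so it adds $O(1)$ variables and multiplies $\pi$ by $O(1)$. A successful flipping sequence restricts to a run passing the first test, in which every clock flips $2^{m+1}$ times.

To bound the bandwidth, we place the variables in numbered columns so that each column holds $O(1)$ variables and each edge spans $O(1)$ columns. Numbering the variables column by column then suffices.

Put into column $i$ the clocks, rails, and 0-probes of $x_i$ and $y_i$, and the probes of the clauses whose least index is $i$. In both Check scripts, list the clauses by decreasing least index. Then $WW$ begins and ends in column 1, moves at most one column between consecutive observations, and makes $O(1)$ observations in each column.

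In the first halving, put the monitor links belonging to an observation in the column of the observed variable. Put each audit link with its side input, each doubler with its old clock, and the four new clocks in column 1. Let the two chains feeding the doublers visit the old clocks by increasing column. Every column contains old clocks of both starting values, so these chains also move at most one column at a time. All variables named in the new script lie in column 1.

Each later step, including the final use of Lemma 7, adds $O(1)$ variables. Its new edges involve only these variables and those named in the preceding script, which were created in the preceding step. Put the variables of the later steps in columns $0,-1,-2,\dots$ in turn. □

We can now prove the main result.

**Theorem 10** *There is a constant $b$ such that the following holds for every admissible $\delta$. Dominance testing for binary-valued, acyclic, max-$\delta(n)$-connected CP-nets on $n$ variables is $\mathcal C_\delta$-complete under polynomial-time many-one reductions. It remains so for AND/OR nets of bandwidth at most $b$.*

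**Proof:** The path bound can be checked in polynomial time. By (B3), we can then guess a sequence of at most $\delta(n)n^2+n$ flips, storing only the current outcome and a counter. By (1), the problem is in $\mathcal C_\delta$.

For hardness, fix a one-tape nondeterministic universal machine with polynomial overhead in time and space. Take a problem in $\mathcal C_\delta$ and an input $w$ of large length $s$; the finitely many shorter inputs can be handled directly. By (1) there is a $k$ such that, given the appropriate program and $w$, all computations of the universal machine use at most $s^k$ cells and halt within $t=\delta(s^k)$ steps. Make each accepting configuration its own successor, and give rejecting configurations no successor.

Encode configurations by $p=O(s^k)$ bits, with a constant number of bits per cell. As in the tableau proof of Cook's (1971) theorem, a string is a successor of a given configuration exactly when the two satisfy a constraint on each window of a fixed width. Write these constraints in CNF, and add the clauses $x_i\vee\neg x_i$. This gives a $\kappa$-local formula $\varphi$ for an absolute constant $\kappa$.

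Let $\alpha$ encode the initial configuration and put $m=\lceil\log_2t\rceil$. Then $m$ is polynomial in $s$, because $\delta$ is computable in polynomial time. Since $2^{m+1}>t$, there is a $\varphi$-path of length $2^{m+1}$ from $\alpha$ exactly when $w$ is accepted.

Lemma 9 gives an equivalent query on an AND/OR net $N$ whose bandwidth is bounded by an absolute constant. By (1), we have $\pi(N)\le(st)^{O(1)}\le\delta(s^{k'})$ for some $k'$. Add isolated variables, with equal start and target values, until there are at least $s^{k'}$ variables. The resulting network is max-$\delta(n)$-connected. □

For an admissible $\delta$, therefore, the NP upper bound in Theorem 16 of Boutilier et al. (2004) extends to $\delta(n)$ paths if and only if $\mathcal C_\delta=\mathrm{NP}$. At the top of the scale we obtain the following.

**Corollary 11** *Dominance testing is* PSPACE*-complete for acyclic AND/OR nets of bounded bandwidth. For all large $n$, some such network on $n$ variables has a positive query whose shortest flipping sequence has length $2^{\Omega(n)}$.*

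**Proof:** For the first assertion, take $\delta(n)=2^n$. For the second, apply Lemma 9 with $p=1$ and $\varphi=(x_1\vee\neg x_1)$, taking $m$ proportional to $n$ and adding isolated variables as needed. □

The length bound is optimal up to the constant in the exponent, since there are only $2^n$ outcomes. The bound of two parents is also optimal unless P = PSPACE, by Theorem 3.

### 5.2 Disjunctive Tables

The simulation uses both AND and OR. With only one of them the problem is still hard, but the number of paths no longer matters.

**Theorem 12** *Dominance testing for binary-valued acyclic CP-nets whose tables are all disjunctions is* NP*-complete. It remains so for directed-path singly connected networks with at most two parents per variable. The same holds for conjunctions.*

**Proof:** See Appendix A. □

### 5.3 Classification by Table Language

**Theorem 13** *Let $\delta$ be admissible and let $F$ be a language that is monotone or closed under renaming. Dominance testing for binary-valued, acyclic, max-$\delta(n)$-connected $F$-nets is:*

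1. *solvable in linear time, if all members of $F$ are parity functions;*
2. NP*-complete, if case 1 fails and either all members of $F$ are disjunctions or all are conjunctions;*
3. *$\mathcal C_\delta$-complete otherwise, even with bandwidth bounded by a constant depending only on $F$.*

*Case 2 does not occur for languages closed under renaming. In cases 2 and 3, the problem is* NP*-complete for directed-path singly connected $F$-nets.*

**Proof:** Case 1 is Theorem 3. The other upper bounds follow from Theorems 10 and 12 and from (B3).

For the lower bounds, note that an $F$-net can realize any *restriction* of a member of $F$, that is, any function obtained by fixing some arguments. Each fixed argument is supplied by a new root whose start, target, and preferred values all equal the required constant. Such a root never flips and has only one child, so the path bound is preserved. If finitely many members of $F$ are used, the bandwidth grows by at most a constant factor. A copy is a restriction of both the binary AND and the binary OR.

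In case 2, some member of $F$ depends on at least two arguments. It restricts to the binary OR or AND, and Theorem 12 applies. The negation of that member is neither a disjunction nor a conjunction, so $F$ is not closed under renaming.

In case 3 it suffices, by Theorems 10 and 12, to find both the binary AND and the binary OR among the restrictions.

Suppose first that $F$ is monotone. Some $f\in F$ is not a disjunction. It therefore has a minimal true input with at least two ones. Fixing all arguments as in this input, except for two of the ones, yields AND. Dually, a member that is not a conjunction yields OR.

Suppose next that $F$ is closed under renaming, and let $f\in F$ not be a parity function. In the multilinear polynomial of $f$ over $\mathrm{GF}(2)$, choose a monomial of least degree among those of degree at least two. Fix the arguments outside it to 0, and all but two of those inside it to 1. What remains is $xy$ plus a polynomial of degree at most one, and so has the form $(x+a)(y+a')+a''$. Renaming turns this into AND, and also into OR. □

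## 6. Concluding Remarks

We have located the complexity of dominance in binary-valued acyclic CP-nets at every admissible path bound, for all monotone languages and all languages closed under renaming. Monotonicity, in-degree two, and bounded bandwidth do not reduce the worst-case complexity, even when imposed together. Parity tables make the problem easy on every acyclic graph.

### 6.1 Related Work

The closest earlier results are Theorems 15 and 16 of Boutilier et al. (2004), whose length bound (B3) gives the upper bound in Theorem 10. Lukasiewicz and Malizia (2019) lowered the in-degree needed for NP-hardness to three, and recorded membership in NP beyond polynomially many paths as open. Goldsmith, Lang, Truszczyński, and Wilson (2008) proved PSPACE-completeness for CP-nets that may contain cycles.

Jonsson, Jonsson, and Lööw (2013) proved that propositional planning with acyclic causal graphs is PSPACE-complete. A planning instance may forbid both changes of a variable in a given context, which a fully specified table cannot do. Through the translation in Section 4.3 of Boutilier et al. (2004), Corollary 11 gives this planning result for causal graphs of in-degree two and bounded bandwidth.

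Exponentially long flipping sequences were known for acyclic networks of unbounded in-degree (Domshlak, 2002). Melliti, Regnault, Richard, and Sené (2016) obtained exponentially long shortest paths in monotone asynchronous Boolean networks, with cycles allowed.

Theorem 3 extends the linear-time result for trees of Bigot, Fargier, Mengin, and Zanuttini (2013). Its schedule is a form of the least-variable flipping rule of Boutilier et al. (2004), and counting possible value changes in a forward pass goes back to Brafman and Domshlak (2003). The two rails per bit in Lemma 8, and the return to rest between uses of a gadget, are standard devices of asynchronous circuit design. Classification by the permitted Boolean functions follows the pattern of Schaefer (1978).

### 6.2 Future Work

Theorem 13 does not cover languages that are neither monotone nor closed under renaming, such as the one consisting of the binary OR and XOR. We have also not tried to minimize the bandwidth. It would be interesting to know the least treewidth at which dominance with two parents becomes PSPACE-complete.

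## Appendix A.

**Proof of Theorem 12:** By duality it suffices to treat disjunctions. Delete all edges on which the child's table does not depend.

*Membership.* In a run from the start to the target, call a maximal time interval during which a variable is 1 a *block* of that variable. If a block of a non-root begins with a rise, choose a block of a parent that is 1 at that step, and call it the *support* of the first block.

Mark all blocks that contain the first or the last time, and close the marked set under taking supports. Blocks containing the first time have no support. Each block containing the last time leads to at most $n$ blocks, by acyclicity. So at most $n+n^2$ blocks are marked.

Set each variable to 0 throughout its unmarked blocks. Every remaining rise of a non-root keeps its support, and every remaining fall still sees all parents at 0. The remaining flips of roots are still improving, and the two ends of the run are unchanged. We obtain a run with at most $2(n+n^2)$ flips, so the problem is in NP.

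*Hardness.* Take a 3-CNF formula over $x_1,\dots,x_r$ with three distinct literals in each clause. Build the following network, in which each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ has its own variables $P_j$ and $O_j$.

| Variable | Table | Start | Target |
|---|---|---|---|
| $L_\lambda$, for each literal $\lambda$ | $0$ | 1 | 0 |
| $G$ | $0$ | 1 | 0 |
| $H$ | $G$ | 0 | 1 |
| $U_i$, for $1\le i\le r$ | $L_{x_i}\vee L_{\neg x_i}$ | 0 | 1 |
| $V_i$, for $1\le i\le r$ | $U_i\vee G$ | 1 | 0 |
| $P_j$, for $j=1,2,3$ | $L_{\lambda_j}$ | 0 | 0 |
| $O_1$ | $P_1\vee P_2$ | 0 | 0 |
| $O_2$ | $O_1\vee P_3$ | 0 | 0 |
| $O_3$ | $O_2\vee H$ | 0 | 0 |
| $O_4$ | $O_3$ | 0 | 1 |

Whenever a variable has two parents, their sets of ancestors (each including the parent itself) are disjoint. The network is therefore directed-path singly connected.

Suppose that the formula has a satisfying assignment. In each clause choose a true literal $\lambda_j$, and raise the variables on the path from $P_j$ to $O_4$. Lower the roots of all true literals. Lower the variables just raised, in the same order, except for the variables $O_4$. Now raise $H$, lower $G$, lower every $V_i$, and raise every $U_i$. The last flips are improving because the roots of the false literals are still 1. Finally lower those roots. This reaches the target.

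Conversely, consider a run that reaches the target. No root can rise. Neither $H$ nor any $U_i$ ever falls, since its parents would then be 0 for good and it could not return to 1. Let $\theta$ be the time at which $H$ rises. The root $G$ falls after $\theta$. Each $V_i$ falls at a time when $G=U_i=0$, so $U_i$ rises after $\theta$. Hence at least one of $L_{x_i},L_{\neg x_i}$ is still 1 at $\theta$. We can thus choose an assignment that makes true every literal whose root falls before $\theta$.

Fix a clause. Its variable $O_3$ must rise, to let $O_4$ rise, and must later fall. This fall requires $H=0$, so it precedes $\theta$. Now if a disjunction starts at 0 and falls before $\theta$, then one of its parents falls before $\theta$: some parent was 1 when it rose, and all parents are 0 when it falls. Apply this repeatedly, beginning at $O_3$. Since $H$ never falls, we arrive at the root of a literal of the clause. That literal is true, so the assignment satisfies the formula. □
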